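# ARITHMETIC RIGIDITY FOR SEPARATION OF CONVOLUTIVE MIXTURES OF CODED SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stable convolutive mixtures of stationary finite-alphabet sources in Gaussian noise. The sources may be dependent in time and across users, the filters may be infinite, and there may be a single sensor. We prove that the spectral density of the unpredictable part of a finite-valued process can be singular only through exact finite recurrences. Fix a field containing the alphabets. Suppose that, over this field, every nonzero FIR combination of the sources has positive entropy and the channel cancels no nonzero finite input. We deduce that the observations determine the minimal number of sources and, among minimal models, the channel up to a rational matrix. This matrix is a scaled permutation when the competing models have independent sources. The condition on the channel is also necessary and sufficient for the unpredictable part of every such finite-alphabet input to be recoverable from the noiseless output.

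## 1. INTRODUCTION

The signals reaching a multiuser receiver have usually passed through error-correcting encoders. They take finitely many values, but they are neither i.i.d. nor linear processes. With this application in mind, Pesquet, Chen and Petropulu [1] built trispectral contrasts for independent, white, possibly nonlinear sources and a square invertible channel. Their contrasts return each source up to an unspecified all-pass filter. This leaves a basic question open: what does a convolutive mixture of coded sources actually determine?

Finite alphabets have long been used in blind problems. Li [2] and Gamboa and Gassiat [3] deconvolve a single dependent source through an invertible filter, under richness assumptions on its symbol patterns. Several sources can be extracted from one sensor when the mixture is instantaneous [4] or has finite memory [5], again provided that enough patterns occur. A code, however, works by forbidding patterns. Moreover, with infinite memory and few sensors, there is in general neither a linear inverse nor a finite output constellation to examine.

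We replace pattern assumptions by positivity of entropy, however small, and invertibility by linear independence of the channel columns over a field of rational functions. Under these two conditions, we show that the only ambiguity between minimal models is finite impulse response (FIR) precoding of a common source, apart from what can be predicted from the remote past. The second condition also characterizes the channels that permit noiseless recovery. It is a convolutive counterpart of the rational independence of gains used in real interference alignment [6]. To our knowledge, the recovery statement is new for infinite filters even when the sources are i.i.d. and binary.

Both results come from a rank theorem for finite-valued processes. Its closest antecedents are two scalar results. A finite-valued stationary process with a spectral gap is periodic [7], and an integer power series of bounded characteristic in the unit disc is rational [8]. As in [8], discreteness is used to keep determinants away from zero.

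Section 2 sets up the model and Section 3 proves the rank theorem. Section 4 derives the separation results, gives cases in which only gains and delays remain undetermined, and constructs a contrast. Section 5 gives two examples showing the limits of the results. We do not address convergence rates or efficient algorithms.

## 2. PROBLEM STATEMENT

Fix a subfield $\mathbb F$ of $\mathbb C$. Natural choices are $\mathbb Q$ for PAM, $\mathbb Q(\imath)$ for QAM, a cyclotomic field for PSK, and $\mathbb C$ when nothing is known about the alphabets. A vector process is *digital* if it is strictly stationary and takes finitely many values, with coordinates in $\mathbb F$.

The symbol $z$ denotes both the unit delay and its frequency response $e^{-\imath\omega}$. A matrix is *FIR* if its entries lie in $\mathbb F[z,z^{-1}]$, and *rational* if they lie in $\mathbb F(z)$. The observation is

$$\mathbf x(n)=\sum_{k\in\mathbb Z}\mathbf h(k)\mathbf s(n-k)+\mathbf b(n),\tag{1}$$

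or briefly $\mathbf x=\mathbf H\mathbf s+\mathbf b$. We call $(\mathbf H,\mathbf s,\mathbf b)$ a *model* when the following hold.

**A1.** The source $\mathbf s=(s_1,\dots,s_N)^T$ is digital.

**A2.** The complex $M\times N$ filter $\mathbf H$ is stable: $\sum_k\|\mathbf h(k)\|<\infty$. The number $M\ge1$ of sensors is arbitrary.

**A3.** The noise $\mathbf b$ is stationary, zero-mean, Gaussian and independent of $\mathbf s$. Its covariance is unknown and may vanish.

Write $\mathbf H_j$ for the $j$-th column of $\mathbf H$. Adapting the terminology of [1], two channels are *type-I equivalent* if their columns agree up to order, nonzero gains and integer delays.

For a digital process $\mathbf v$, let $\mathcal T_{\mathbf v}=\bigcap_n\sigma(\mathbf v(t),t\le n)$ be its remote past. All $\sigma$-fields are taken modulo null sets. The *unpredictable part* of $\mathbf v$ is

$$\tilde{\mathbf v}(n)=\mathbf v(n)-\mathrm E[\mathbf v(n)\mid\mathcal T_{\mathbf v}].\tag{2}$$

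It vanishes exactly when $\mathbf v(0)$ is a function of the past, that is, when the entropy rate $\mathrm{ent}(\mathbf v)$ is zero.

In the usual cases, (2) only removes the mean. This is so when $\mathcal T_{\mathbf v}$ is trivial. It is also so for a stream of i.i.d. codewords with a uniform frame offset, if all positions in a codeword have the same mean.

## 3. A RANK THEOREM FOR DIGITAL PROCESSES

We first recall that (2) is unaffected by adjoining other processes. This is a classical property of the Pinsker $\sigma$-field [9].

**Lemma 1.** *If $(\mathbf v,\mathbf w)$ is digital with remote past $\mathcal T$, then $\mathrm E[\mathbf v(n)\mid\mathcal T]=\mathrm E[\mathbf v(n)\mid\mathcal T_{\mathbf v}]$.*

*Proof.* Let Ent denote Shannon entropy. Pinsker's formula [9] states that

$$\mathrm{ent}(\mathbf v,\mathbf w)=\mathrm{ent}(\mathbf v)+\mathrm{Ent}(\mathbf w(0)\mid\mathbf w_{<0},\mathbf v).$$

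Delaying $\mathbf w$ by $k$ does not change the joint rate, so the chain rule also gives

$$\mathrm{ent}(\mathbf v,\mathbf w)=\mathrm{Ent}(\mathbf v(0)\mid\mathbf v_{<0},\mathbf w_{<-k})+\mathrm{Ent}(\mathbf w(0)\mid\mathbf w_{<0},\mathbf v_{\le k}).$$

As $k\to\infty$, the first term therefore tends to $\mathrm{ent}(\mathbf v)$. Its conditioning field contains $\mathcal T$. Hence $\mathbf v(0)$ and $\mathcal T$ are independent given $\mathbf v_{<0}$.

By stationarity, $\mathrm E[Z\mid\mathbf v_{\le n}]$ does not depend on $n$ when $Z$ is bounded and $\mathcal T$-measurable. Letting $n\to\pm\infty$ gives $\mathrm E[Z\mid\mathbf v]=\mathrm E[Z\mid\mathcal T_{\mathbf v}]$. Thus $\tilde{\mathbf v}(n)$ is orthogonal to every such $Z$. □

Consequently, any relation through stable filters between jointly stationary digital processes also holds between their unpredictable parts.

Let $\mathcal F_n=\sigma(\mathbf v(t),t\le n)$. The space $L^2(\mathcal F_\infty)\ominus L^2(\mathcal T_{\mathbf v})$ is the orthogonal sum of the shifts of $L^2(\mathcal F_0)\ominus L^2(\mathcal F_{-1})$. Hence $\tilde{\mathbf v}$ has a spectral density $\mathbf S_{\tilde{\mathbf v}}$, and a nonzero scalar FIR filter cannot cancel a nonzero unpredictable part. For rational $\mathbf R$, we may therefore write $\tilde{\mathbf w}=\mathbf R\tilde{\mathbf v}$ to mean the identity obtained by clearing denominators.

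We use the matrix Szegő formula [10]. If $\mathbf C_n$ is the covariance matrix of $n$ consecutive samples of a stationary vector process with spectral density $\mathbf S$, then

$$\lim_{n\to\infty}\frac1n\log\det\mathbf C_n=\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\mathbf S(\omega)\,d\omega,\tag{3}$$

where the value $-\infty$ is allowed. The next lemma is the main step.

**Lemma 2.** *Let $\mathbf v$ be digital, and let $\mathbf e(n)\in\mathbb Z^m$ be a fixed function of $\mathbf v(n)$. Suppose that no nontrivial finite integer combination of the variables $e_i(n)$ is $\mathcal T_{\mathbf v}$-measurable. Then $\int\log\det\mathbf S_{\tilde{\mathbf e}}>-\infty$.*

*Proof.* Let $\mathcal G$ be the group of finite integer combinations of the $e_i(n)$. By hypothesis it is a free $\mathbb Z[z,z^{-1}]$-module of rank $m$. Let $\mathcal G_k$ consist of its $\mathcal F_k$-measurable elements. The hypothesis also gives $\bigcap_k\mathcal G_k=\{0\}$.

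For $X\in\mathcal G_k$, put

$$\pi_kX=X-\mathrm E[X\mid\mathcal F_{k-1}].$$

The kernel of $\pi_k$ is $\mathcal G_{k-1}$, and its image is a time shift of $\Gamma=\pi_0\mathcal G_0$.

*Step 1: $\Gamma$ spans a finite-dimensional space.* Any $X_0,\dots,X_m\in\mathcal G_0$ satisfy a nontrivial relation $\sum_ip_i(z)X_i=0$ over $\mathbb Z[z,z^{-1}]$. Multiplying by a power of $z$, we may assume that the $p_i$ are polynomials and that some $p_i(0)\neq0$. For $l\ge1$ we have $z^lX_i\in\mathcal G_{-1}$. Applying $\pi_0$ thus gives

$$\sum_ip_i(0)\,\pi_0X_i=0.$$

So the real span $V$ of $\Gamma$ has dimension at most $m$.

*Step 2: $\Gamma$ is a lattice.* Suppose that $X\in\mathcal G_0$ and $\|\pi_0X\|_\infty<1/2$. Then $X$ is the integer nearest to $\mathrm E[X\mid\mathcal F_{-1}]$. It is therefore $\mathcal F_{-1}$-measurable, and $\pi_0X=0$. Since $V$ is a finite-dimensional space of bounded variables, $\Gamma$ is also discrete for the $L^2$ norm.

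Elements $Y_1,\dots,Y_t$ of a lattice that are independent over $\mathbb Z$ are independent over $\mathbb R$. Their Gram determinant is the squared norm of a nonzero vector in the lattice $\bigwedge^t\Gamma$. Since $t\le m$, there is $\gamma>0$ such that all these families satisfy

$$\det\big(\mathrm E[Y_iY_j]\big)_{i,j\le t}\ge\gamma^t.\tag{4}$$

*Step 3: a lower bound on covariance determinants.* Let $\Lambda$ be the group generated by the $e_i(t)$ with $1\le t\le n$. It has rank $mn$. Put $\Lambda_k=\Lambda\cap\mathcal G_k$, so that $\Lambda_n=\Lambda$.

Each quotient $\Lambda_k/\Lambda_{k-1}$ embeds through $\pi_k$ in a shift of $\Gamma$, and is therefore free. Counting ranks, only finitely many quotients are nonzero. As $\bigcap_k\Lambda_k=\{0\}$, we get $\Lambda_k=\{0\}$ for all sufficiently negative $k$. Lifting bases of the quotients now gives a basis of $\Lambda$, with $t_k$ elements at level $k$ and $\sum_kt_k=mn$.

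Let $\mathbf C_n$ be the covariance matrix of $\tilde{\mathbf e}(1),\dots,\tilde{\mathbf e}(n)$. The change of basis is unimodular, so $\det\mathbf C_n$ is the Gram determinant of the unpredictable parts $\tilde X$ of the new basis elements. Compute it by orthogonalizing level by level, in increasing order.

At level $k$, we remove projections on the span of the lower levels. This span lies in $L^2(\mathcal F_{k-1})$. Removing projections on all of $L^2(\mathcal F_{k-1})$ can only decrease the residual Gram matrix, and it leaves the vectors $\pi_kX$. By (4),

$$\det\mathbf C_n\ge\prod_k\gamma^{t_k}=\gamma^{mn}.$$

Formula (3) completes the proof. □

**Theorem 1.** *Let $\mathbf v$ be a digital process of dimension $N$. There are $r\le N$ and FIR matrices $\mathbf P$ and $\mathbf Q$, with $\mathbf Q\mathbf P=\mathbf I_r$, such that the digital process $\mathbf u=\mathbf Q\mathbf v$ satisfies*

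$$\tilde{\mathbf v}=\mathbf P\tilde{\mathbf u},\qquad\int\log\det\mathbf S_{\tilde{\mathbf u}}>-\infty.\tag{5}$$

*The case $r=0$ means $\tilde{\mathbf v}=0$. In particular, $\mathbf S_{\tilde{\mathbf v}}$ has rank $r$ almost everywhere, and every stable filter $\mathbf G$ with $\mathbf G\mathbf v=0$ satisfies $\mathbf G\mathbf P=0$.*

*Proof.* Let $\mathcal R$ be the module of FIR rows $\mathbf p$ with $\mathbf p\tilde{\mathbf v}=0$. If a nonzero scalar FIR multiple of $\mathbf p$ lies in $\mathcal R$, then so does $\mathbf p$. Since $\mathbb F[z,z^{-1}]$ is a principal ideal domain, $\mathcal R$ is a direct summand.

Hence there is a square FIR matrix, with FIR inverse, whose last $N-r$ rows form a basis of $\mathcal R$. Let $\mathbf Q$ consist of its first $r$ rows, and $\mathbf P$ of the first $r$ columns of its inverse. Then $\mathbf Q\mathbf P=\mathbf I_r$ and $\tilde{\mathbf v}=\mathbf P\tilde{\mathbf u}$. Moreover, no nonzero FIR row cancels $\tilde{\mathbf u}$. We may assume $r\ge1$.

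Among the indicators of the possible values of $\mathbf v(n)$, choose a maximal family $\mathbf e$, of size $m$, satisfying the hypothesis of Lemma 2. By maximality, the unpredictable part of any other indicator becomes an integer FIR combination of $\tilde{\mathbf e}$ after applying a nonzero integer FIR filter. Since $\mathbf v$ is an $\mathbb F$-linear combination of the indicators,

$$\delta\tilde{\mathbf u}=\mathbf B\tilde{\mathbf e}$$

for some nonzero scalar FIR filter $\delta$ and some FIR matrix $\mathbf B$. No nonzero FIR row cancels $\tilde{\mathbf u}$, so $\mathbf B$ has rank $r$ over $\mathbb F(z)$.

Let $\lambda(\omega)$ be the least eigenvalue of $\mathbf S_{\tilde{\mathbf e}}(\omega)$. Then

$$|\delta|^{2r}\det\mathbf S_{\tilde{\mathbf u}}\ge\lambda^r\det(\mathbf B\mathbf B^H),\qquad\lambda\ge\frac{\det\mathbf S_{\tilde{\mathbf e}}}{(\operatorname{tr}\mathbf S_{\tilde{\mathbf e}})^{m-1}}.$$

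Lemma 2 gives $\int\log\lambda>-\infty$. Nonzero trigonometric polynomials are log-integrable, so (5) follows.

Finally, $\mathbf G\mathbf v=0$ implies $\mathbf G\mathbf P\tilde{\mathbf u}=0$. Since $\mathbf S_{\tilde{\mathbf u}}$ is positive definite almost everywhere, $\mathbf G\mathbf P=0$. □

## 4. CONNECTIONS WITH SEPARATION

Two further assumptions will be used.

**A4.** For every nonzero FIR row $\mathbf p$, the process $\mathbf p\mathbf s$ has positive entropy rate. Equivalently, $\mathbf p\tilde{\mathbf s}\ne0$.

**A5.** The columns of $\mathbf H$ are linearly independent over $\mathbb F(z)$. Equivalently, no nonzero FIR column $\mathbf d$ satisfies $\mathbf H\mathbf d\equiv0$.

Independent sources of positive entropy satisfy A4, since the $\tilde s_j$ are then independent, centered and nonzero. A5 holds, even for $\mathbb F=\mathbb C$, whenever $\mathbf H(\omega)$ has full column rank at one frequency. Section 4.2 shows that it also holds for many single-sensor channels.

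### 4.1. Main results

We begin with identification, for which no independence between the sources is needed.

**Theorem 2.** *Let $(\mathbf H,\mathbf s,\mathbf b)$ be a model satisfying A4 and A5. Let $(\mathbf H',\mathbf s',\mathbf b')$ be any model, with $N'$ sources, whose observation has the same law. Then $N'\ge N$, with equality if the second model also satisfies A4 and A5.*

*If $N'=N$, the two sources have a stationary coupling with $\mathbf H\mathbf s=\mathbf H'\mathbf s'$. In this coupling,*

$$\tilde{\mathbf s}=\mathbf P\tilde{\mathbf u},\qquad\tilde{\mathbf s}'=\mathbf P'\tilde{\mathbf u},\qquad\mathbf H\mathbf P=\mathbf H'\mathbf P'\tag{6}$$

*for a digital process $\mathbf u$ and $N\times N$ FIR matrices $\mathbf P,\mathbf P'$ with nonzero determinants. Thus the rational matrix $\mathbf R=\mathbf P'\mathbf P^{-1}$ satisfies*

$$\mathbf H=\mathbf H'\mathbf R,\qquad\tilde{\mathbf s}'=\mathbf R\tilde{\mathbf s}.\tag{7}$$

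*Every invertible rational $\mathbf R$ occurs for some pair of models satisfying A4 and A5.*

*Proof.* Let $\ell$ be a real linear form in finitely many samples. As $\mathbf H\mathbf s$ is bounded,

$$\log\mathrm E\,e^{t\ell(\mathbf x)}=\tfrac12t^2\operatorname{Var}\ell(\mathbf b)+O(|t|).$$

So the law of $\mathbf x$ determines that of $\mathbf b$. Dividing characteristic functions, it also determines that of $\mathbf y=\mathbf H\mathbf s$.

Draw $\mathbf y$, and then draw $\mathbf s$ and $\mathbf s'$ independently from their conditional laws given $\mathbf y$. This construction commutes with the shift. The stacked process $\mathbf v=(\mathbf s;\mathbf s')$ is therefore digital, and $(\mathbf H,-\mathbf H')\mathbf v=0$. Theorem 1 yields (6), with a left-invertible stacked matrix $(\mathbf P;\mathbf P')$ having $r$ columns.

By A4, $\mathbf P$ has rank $N$, so it has a rational right inverse $\mathbf P^+$. Then $\mathbf H=\mathbf H'\mathbf P'\mathbf P^+$. The $N$ independent columns of $\mathbf H$ thus lie in the $\mathbb F(z)$-span of the columns of $\mathbf H'$, which gives $N'\ge N$. The case of equality in the statement follows by symmetry.

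If $N'=N$, this inclusion shows that $\mathbf H'$ also satisfies A5. The identity $\mathbf H\mathbf P=\mathbf H'\mathbf P'$ then forces $\mathbf P$ and $\mathbf P'$ to have the same kernel over $\mathbb F(z)$. This kernel is zero by left invertibility. Hence $r=N$ and both determinants are nonzero.

For the last assertion, write $\mathbf R=\mathbf P'/\delta$ with $\mathbf P'$ and $\delta$ FIR. Take $\mathbf u$ i.i.d. uniform on $\{0,1\}^N$ and any stable $\mathbf H_0$ satisfying A5. The channel-source pairs $(\mathbf H_0\mathbf P',\delta\mathbf u)$ and $(\delta\mathbf H_0,\mathbf P'\mathbf u)$ have the same output and satisfy A4, A5 and (7). □

The case $M=N=1$, $\mathbf H'=1$ says that *a stable filter which turns a finite-valued stationary process of positive entropy into a finite-valued process is rational*.

Independence reduces $\mathbf R$ to scalar factors. The argument uses the additivity of ranges, as in [11, 12].

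**Theorem 3.** *In Theorem 2, suppose that $N'=N$ and that each model has mutually independent sources. After renumbering, there are nonzero $K_j\in\mathbb F(z)$ such that*

$$\mathbf H_j=K_j\mathbf H'_j,\qquad\tilde s'_j=K_j\tilde s_j,\qquad1\le j\le N.\tag{8}$$

*Proof.* Write $\delta\tilde{\mathbf s}'=\mathbf B\tilde{\mathbf s}$ with $\mathbf B=\delta\mathbf R$ FIR. Suppose that column $j$ has two nonzero entries, say $B_{1j}$ and $B_{2j}$. The bounded variables

$$X=(B_{2j}\delta\tilde s'_1)(0),\qquad Y=(B_{1j}\delta\tilde s'_2)(0)$$

are independent by Lemma 1. They decompose as $X=\sum_lX_l$ and $Y=\sum_lY_l$, where $(X_l,Y_l)$ is a function of $s_l$. The variable $X_j=Y_j=(B_{1j}B_{2j}\tilde s_j)(0)$ is not constant. Taking either real or imaginary parts throughout, we may assume that all these variables are real and that $X_j$ is still not constant.

The range $\rho=\operatorname{ess\,sup}-\operatorname{ess\,inf}$ is subadditive, and it is additive on independent sums. Therefore

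$$\sum_l\big(\rho(X_l)+\rho(Y_l)\big)=\rho(X-Y)\le\sum_{l\ne j}\big(\rho(X_l)+\rho(Y_l)\big).$$

This gives $\rho(X_j)=0$, a contradiction. So each column of the invertible matrix $\mathbf R$ has exactly one nonzero entry. □

When $M<N$, knowing the channel does not in general give the sources. For digital sources there is an exact criterion.

**Theorem 4.** *For a stable filter $\mathbf H$, the following are equivalent:*

1. *$\mathbf H$ satisfies A5.*
2. *For every digital $\mathbf s$, the process $\tilde{\mathbf s}$ is almost surely a measurable function of $\mathbf H\mathbf s$.*
3. *The same holds for every digital $\mathbf s$ whose variables $s_j(n)$ are all i.i.d.*

*In this case, for each fixed source law, the minimum mean square error in estimating $\tilde{\mathbf s}(0)$ from $\mathbf x$ tends to zero with the noise power.*

*Proof.* Assume 1, and let $\mathbf s'$ be a conditionally independent copy of $\mathbf s$ given $\mathbf H\mathbf s$. The digital process $\mathbf v=\mathbf s-\mathbf s'$ satisfies $\mathbf H\mathbf v=0$. Theorem 1 gives $\tilde{\mathbf v}=\mathbf P\tilde{\mathbf u}$ with $\mathbf H\mathbf P=0$, so $\tilde{\mathbf v}=0$ by A5. By Lemma 1, $\tilde{\mathbf s}=\tilde{\mathbf s}'$. These processes are conditionally independent and equal, so they are functions of $\mathbf H\mathbf s$. This proves 2, which contains 3.

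Suppose that 1 fails, so that $\mathbf H$ cancels a nonzero finitely supported sequence $\mathbf d$ over $\mathbb F$. Take the $s_j(n)$ i.i.d. uniform on a finite set containing $0$ and the entries of $\mathbf d$. Consider the event that $\mathbf s$ vanishes on a time window containing the support of $\mathbf d$. Adding $\mathbf d$ maps it onto a disjoint event, preserves the measure, and leaves $\mathbf H\mathbf s$ unchanged. No decoder is almost surely correct on both events, so 3 fails.

For the last assertion, approximate the noiseless decoder in $L^2$ by a bounded Lipschitz function of finitely many samples, and apply this function to $\mathbf x$. □

When $\tilde{\mathbf s}=\mathbf s-\mathrm E\mathbf s$, the symbols themselves are recovered, with an error probability that vanishes with the noise power.

The decoder depends on the model, but the true model need not be known. Under A4 and A5, take any $N$-source model of the observed law. It satisfies A5 by the proof of Theorem 2, and its decoder applied to the noiseless output returns $\mathbf R\tilde{\mathbf s}$. If both models have independent sources, this separates the users.

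### 4.2. Specific cases

It is suggested in [1] that the residual filter could be removed with knowledge of the source statistics or of the channel structure. We prove results of both kinds. In the setting of Theorem 3, write $K_j=p'/p$ with coprime $p,p'\in\mathbb F[z]$.

#### 4.2.1. Known source law

Benveniste, Goursat and Ruget [13] showed that a non-Gaussian i.i.d. source is deconvolved by restoring its distribution. The same holds for every digital source of positive entropy, if the law of the whole process is restored. The proof uses a Frobenius argument borrowed from Kari and Szabados [14].

**Proposition 1.** *In Theorem 3, if $s_j$ and $s_j'$ have the same law, then $K_j=cz^k$.*

*Proof.* Put $f(z,w)=p(z)w-p'(z)$, with coefficients $c_1,\dots,c_t$. Let $A$ be the alphabet, and let $W$ be the finite set of sums $\sum_ic_ia_i$ with $a_i\in A$. Consider the ring generated by the $c_i$, by $A$, and by the inverses of the nonzero differences of elements of $W$. It is finitely generated, so its quotient by a maximal ideal is a finite field, say with $q$ elements. Reduction to this field is injective on $W$, and $f^q\equiv f(z^q,w^q)$.

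Since the marginals agree, we can glue copies of the law of $(s_j,s'_j)$ into a Markov chain of jointly stationary processes $s^{(0)},\dots,s^{(q)}$. Let $\mathcal T$ be their joint remote past, and let $w$ increase the superscript by one. By (8), $fs^{(m)}$ is $\mathcal T$-measurable for $m<q$. Hence so is $f^qs^{(0)}$.

The process $f(z^q,w^q)s^{(0)}$ has the same reduction as $f^qs^{(0)}$ and takes values in $W$. It is therefore $\mathcal T$-measurable too, which means that $\tilde s^{(q)}=K_j(z^q)\tilde s^{(0)}$. Iterating (8) gives $\tilde s^{(q)}=K_j(z)^q\tilde s^{(0)}$. Since $\tilde s^{(0)}\neq0$,

$$K_j(z^q)=K_j(z)^q.$$

If $K_j$ has $\nu$ distinct zeros and poles in $\mathbb C\setminus\{0\}$, the left side has $q\nu$ and the right side has $\nu$. Thus $\nu=0$. □

#### 4.2.2. White coded sources

Call *error pattern* of a source any finitely supported difference between two sequences in the support of its law. We regard it as a Laurent polynomial.

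**Proposition 2.** *In Theorem 3, suppose that $s_j$ and $s'_j$ are each uncorrelated in time and have finite remote-past $\sigma$-fields. If the error patterns of $s_j$ have no common zero in $\mathbb C\setminus\{0\}$, then $K_j=cz^k$.*

*Proof.* The conditional means in (2) are periodic, so whiteness makes them constant. Hence $|K_j|$ is constant on the unit circle, and $K_j$ is stable. Also, $K_js_j$ differs from $s_j'$ by a constant. By continuity, $K_j$ maps every sequence in the support of $s_j$ to a finite-valued sequence.

For an error pattern $d$, the sequence $K_jd$ is thus finite-valued and tends to zero, so it has finite support. Therefore $p$ divides every error pattern and must be a monomial. Finally, an FIR filter of constant modulus is a monomial. □

#### 4.2.3. Structured channels

**Proposition 3.** *Let $\mathbf H$ have taps in $\{0,\dots,L\}$. Suppose that its $N(L+1)$ tap columns $\mathbf h_j(k)\in\mathbb C^M$ are linearly independent over $\mathbb F$. Then A5 holds. In Theorem 3, every $\mathbf H'$ with taps in $\{0,\dots,L\}$ is type-I equivalent to $\mathbf H$.*

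*Proof.* Choose $\mathbb F$-linear maps $\lambda_{jk}:\mathbb C^M\to\mathbb F$ dual to the tap columns, and apply them coefficientwise. Applying $\lambda_{j0}$ to $\mathbf H\mathbf d=0$ gives $d_j=0$, which is A5.

Applying $\lambda_{jk}$ to $p\mathbf H_j=p'\mathbf H_j'$ shows that $z^k/K_j$ is a polynomial of degree at most $L$. Taking $k=0$ and $k=L$ shows that $K_j$ is constant. □

If $\mathbb F$ is countable, the hypothesis holds for almost every channel of order $L$, even when $M=1$. The exceptional set does not depend on the codes or their rates.

For asynchronous users, neither independence nor knowledge of the alphabets is needed.

**Proposition 4.** *Let $M=1$ and $\mathbb F=\mathbb C$. Suppose that $H_j(\omega)=a_je^{-\imath\tau_j\omega}$ on some interval, where $a_j\ne0$ and the real delays $\tau_j$ are distinct modulo $1$. Then A5 holds. Under A4, any $N$-source model of the same observed law with $H'_i(\omega)=a_i'e^{-\imath\tau_i'\omega}$ on that interval has a type-I equivalent channel.*

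*Proof.* The functions $e^{-\imath(\tau_j+k)\omega}$, for $1\le j\le N$ and $k\in\mathbb Z$, are linearly independent on any interval. This gives A5.

Clear denominators in $\mathbf H'=\mathbf H\mathbf R^{-1}$ and compare exponentials. The $(j,i)$ entry of $\mathbf R^{-1}$ vanishes unless $\tau_i'-\tau_j\in\mathbb Z$. In that case it equals $(a'_i/a_j)z^{\tau'_i-\tau_j}$. Invertibility concludes the proof. □

This covers raised-cosine pulses with roll-off in $(0,1)$, sampled at the symbol rate. Such filters are stable and have the stated form on the unaliased band.

#### 4.2.4. A contrast

The identification results give a contrast by the usual minimum-distance construction. Suppose that $N$, the noise law, and a finite set $A\subset\mathbb F$ containing the symbols are known. Let $\mathcal H$ be an $\ell^1$-compact set of channels containing $\mathbf H$. Let $\mathcal M$ be a weakly closed set of stationary laws on $(A^N)^{\mathbb Z}$ containing the true one. One may take all such laws, or all those with independent components when the true sources are independent.

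Enumerate as $\ell_1,\ell_2,\dots$ the linear forms, with coefficients in $\mathbb Q$, in the real and imaginary parts of finitely many samples. Let $\varphi_k(\mathbf H',\mu)$ be the expectation of $e^{\imath\ell_k}$ under channel $\mathbf H'$ and source law $\mu$. Let $\hat\varphi_{k,T}$ be its time average over a record of length $T$, set to zero if the form does not fit in the record. Define

$$\mathcal I_T(\mathbf H')=-\min_{\mu\in\mathcal M}\sum_k2^{-k}\big|\varphi_k(\mathbf H',\mu)-\hat\varphi_{k,T}\big|^2.\tag{9}$$

**Proposition 5.** *Assume A1–A5 and that $\mathbf x$ is ergodic. Almost surely, every limit point of maximizers of $\mathcal I_T$ over $\mathcal H$ is the channel of a model of $\mathbf x$ with source law in $\mathcal M$. It therefore satisfies (7), and also (8) if the laws in $\mathcal M$ have independent components.*

*Proof.* Each $\varphi_k$ is continuous on the compact set $\mathcal H\times\mathcal M$. By the ergodic theorem, the sum in (9) almost surely converges uniformly on this set. Its limit vanishes exactly when $(\mathbf H',\mu)$ produces the law of $\mathbf x$, as the true pair does. Every limit point of minimizing pairs is thus a model of $\mathbf x$, and Theorems 2 and 3 apply. □

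In the settings of Propositions 3 and 4, maximizing (9) thus estimates the channel consistently up to type-I equivalence. This holds at any fixed noise level and without knowledge of the codes.

## 5. EXAMPLES

**Rational all-pass ambiguities do occur.** Let $u$ be the stationary Markov chain on $\{\pm1\}$ that changes sign with probability $1/4$. Its spectral density is $3/|2-z|^2$. The processes

$$s=(2-z)u,\qquad s'=(1-2z)u$$

are both white, and they have the same marginal law on $\{\pm1,\pm3\}$. They are related by the stable all-pass filter $(1-2z)/(2-z)$. So whiteness, a known alphabet and known symbol frequencies do not ensure type-I separation.

**Entropy cannot be replaced by the existence of a spectral density.** Mathew and Nadkarni [15] constructed a two-point extension of an adding machine whose odd functions carry Lebesgue spectrum of multiplicity two. The odd functions with values $\pm1$ define uncountably many binary processes with absolutely continuous spectra. Any three of them have an almost everywhere singular spectral density matrix.

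Suppose that every three satisfied a nontrivial integer FIR relation. Then each would be determined by such a relation from a fixed family of at most two of them, and there would be only countably many. Hence some triple has a singular spectral density and no such relation. Theorem 1 therefore fails if $\tilde{\mathbf v}$ is replaced by the spectrally absolutely continuous part of $\mathbf v$.
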